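\documentclass{article}
\usepackage{latexsym,amssymb,amsmath}

\def\CC{\mathcal C} \def\FF{\mathcal F} \def\UU{\mathcal U}
\def\NNN{\mathbb N} \def\BBB{\mathbb B} \def\eps{\varepsilon}

\newtheorem{nummer}{\hspace*{-0.33em}}[section]
\newenvironment{definition}{\begin{nummer}{\bf Definition.}\rm}{\end{nummer}}
\newenvironment{lemma}{\begin{nummer}{\bf Lemma.}}{\end{nummer}}
\newenvironment{theorem}{\begin{nummer}{\bf Theorem.}}{\end{nummer}}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\vspace{2ex}}

\title{Can an Elegant Predictor\\ Keep Up with Its Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Legg showed that powerful computable predictors must be long, and
traced this to sequences that are extremely slow to compute. We ask
whether a short program can always learn an easy sequence while running
about as fast as the sequence can be generated. It cannot. There is a
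single sequence, computable in quadratic time, on which coming within
$\eps$ of the optimal time exponent takes a predictor of about
$\log_2(1/\eps)$ bits. No quadratic time sequence needs more, and every
computable trade-off below this limit occurs. Serving all sequences of
exponent at most 2 and Kolmogorov complexity at most $n$ takes
$n+\log_2(1/\eps)$ bits, up to logarithmic terms. For all polynomial
time sequences of complexity at most $n$, the length needed is a busy
beaver function of $n$. The same explosion occurs on the single
quadratic time sequence once the predictor has to be provably correct.
\end{abstract}

\section{Introduction}

Is prediction easy when the data are easy to compute? Legg
\cite{Legg} proved that about $n$ bits of program are necessary and
sufficient to learn to predict all sequences of Kolmogorov complexity
at most $n$. He also showed that one predictor of constant length
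learns every sequence whose first $k$ symbols can be generated in $2^k$
steps. The obstacle to elegant prediction thus seems to lie among
sequences that nobody could generate, and his paper ends by suggesting
that the resources of both generators and predictors be restricted.

A common time limit for both leads back to diagonalisation: a
predictor for a whole complexity class must lie outside the class. This
argument has been applied to speed priors \cite{Filan} and to primitive
recursive forecasters \cite{Leshem}. Closer to our subject, Case, Chen,
Jain, Merkle and Royer \cite{Case} showed that making a learner more
general can force some of the programs it learns to be suboptimal, or
to be optimal without being provably so. These results limit what one
learner can do on an infinite class, and the bad example depends on the
learner.

We let the data set the time limit instead. Legg's constant length
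predictor spends exponential time even on $000\ldots$. How long must a
predictor be if it is to run nearly as fast as the sequence it predicts
can be generated? For one polynomial time sequence, or finitely many,
such predictors always exist, so only their length is in question. We
determine this length up to logarithmic terms. Hard individual
sequences, the linear lower bound and incompleteness all reappear
inside quadratic time, and inside polynomial time the linear bound
gives way to one that outgrows every computable function.

\section{Preliminaries}

Our notation follows \cite{Legg}. Let $\BBB:=\{0,1\}$, write sequences
as $\omega=x_1x_2\ldots$, and take logarithms to base 2. Fix a monotone
universal machine $\UU$. To \emph{run} a string $q$ we place it on the
input tape, stopping $\UU$ if it tries to read past the end. If the run
prints an infinite sequence $\omega$, then $q$ is a \emph{generator} of
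$\omega$, and $t_q(k)$ is the time taken to print $x_{1:k}$. The length
of a shortest generator is $K(\omega)$, and
$\CC_n:=\{\omega:K(\omega)\le n\}$.

A \emph{predictor} is a program $p$ for which $p(x):=\UU(p,x)$ is a
total function $\BBB^*\to\BBB$. Its running time is $t_p(x)$. It
\emph{learns} $\omega$, written $p\in P(\omega)$, if
$p(x_{1:k})=x_{k+1}$ for all large $k$.

We take $\UU$ to be a standard efficient machine. That is, pairs
$(p,x)$ are coded in linear time, and every multitape machine can be
simulated by adding a fixed prefix to the program, with $T$ steps
costing $O(T\log T)$ \cite{HS}. A string $u$ can be built into an
algorithm as a self-delimiting parameter for $|u|+O(\log(|u|+2))$ bits.
A program $q$ that a monotone machine only has to simulate costs $|q|$
bits, as these can be read when the simulation asks for them.

\begin{definition}
The {\bf exponents} of a generator $q$, and of a predictor $p$ on
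$\omega$, are
\[
\alpha(q):=\limsup_{k\to\infty}\frac{\log t_q(k)}{\log k},\qquad
\alpha(p,\omega):=\limsup_{k\to\infty}
\frac{\log(k+t_p(x_{1:k}))}{\log k}.
\]
The exponent $\alpha(\omega)\ge1$ of a sequence is the infimum of
$\alpha(q)$ over all its generators. Let
$\CC^c:=\{\omega:\alpha(\omega)\le c\}$, let
$\CC^c_n:=\CC^c\cap\CC_n$, and let
$\CC^{\rm poly}_n:=\bigcup_{c\in\NNN}\CC^c_n$.
\end{definition}

\begin{definition}
When $\alpha(\omega)<\infty$, the {\bf overhead} of $p$ on $\omega$ is
$\alpha(p,\omega)-\alpha(\omega)$. For a set $S$ of such sequences,
$\dot K_\eps(S)$ is the least length of a predictor that learns every
$\omega\in S$ with overhead at most $\eps$. We write
$\dot K_\eps(\omega)$ when $S=\{\omega\}$.
\end{definition}

Without the condition on overhead this is Legg's measure $\dot K$,
which is bounded by a constant on all the sets considered here
\cite[Lemma 6.2]{Legg}. One could instead let a predictor keep its
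memory between predictions, and charge it for the first $k$ of them
together. Such a predictor can be restarted on each input at the same
cost, so our lower bounds cover it too.

Let $K'$ be prefix complexity relative to the halting problem, defined
by an optimal self-delimiting oracle machine $V$; see \cite{DH}. In
particular $K'(p)\le|p|+O(\log(|p|+2))$. Let $B(n)$ be the largest
finite number of symbols printed by $\UU$ in a computation, halting or
not, that never asks for more than $n$ input bits. This is a version of
the beeping busy beaver function \cite{Aaronson}. Statements about
$B(n)$ are meant for all large $n$.

\begin{lemma}\label{lem:B}
(a) $K'(B(n))\le n+O(1)$.
(b) If a fixed algorithm with $\ell$ bits of parameters enumerates a
finite set of numbers, then these are at most $B(\ell+O(1))$.
(c) For each constant $C$ we have $C(n+B(n))\le B(n+O(1))$.
\end{lemma}

\begin{proof}
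For (a), simulate the computation that attains $B(n)$, reading input
only when it does. Once the oracle says that it will never read or
print again, return the number of symbols printed. For (b), keep the
number of printed symbols equal to the largest number enumerated so
far. For (c), note that $n\le B(n)$ by (b), and print each symbol $2C$
times.
\end{proof}

Applying (b) to successive approximations shows that $B$ eventually
exceeds every function computable with a halting oracle.

\section{Prediction of polynomial time sequences}

A predictor only has to be right eventually, so it can search for a
good generator very slowly. A \emph{guesser} is an algorithm that may
read $x_1,x_2,\ldots$ and from time to time writes down a finite set of
strings. It \emph{settles on} $G$ if $G$ is its last guess, or if all
its guesses from some point on are $G$.

\begin{lemma}\label{lem:guess}
A fixed guesser with $\ell$ bits of self-delimiting parameters can be
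effectively turned into a predictor $p$ of length $\ell+O(1)$ with the
following property. If on $\omega$ the guesser settles on a set
containing a generator $q$ of $\omega$ with $\alpha(q)<\infty$, then
$p\in P(\omega)$ and $\alpha(p,\omega)\le\alpha(q)$.
\end{lemma}

\begin{proof}
On input $x_{1:k}$, run the guesser for $k$ steps and take its latest
complete guess, or the empty set if there is none. Run the members in
parallel until one has printed $x_{1:k}$ followed by another symbol,
and return that symbol. If this has not happened after $2^k$ steps,
return 0. This defines a total function.

For large $k$ the set used is the final guess $G$. As $G$ is fixed and
contains $q$, an answer is found in $t_q(k+1)^{1+o(1)}$ steps, which is
eventually less than $2^k$. A member of $G$ that prints a wrong symbol
at position $i$ supplies no answer once $k\ge i$, and the other members
supply only right answers. Hence $p$ errs finitely often.
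\end{proof}

Pooling finitely many programs in this way is familiar from inductive
inference \cite{FW}. Our first guesser is identification by enumeration
\cite{Gold,BF}. For rational $r\ge1$, call a pair
$(g,a)\in\BBB^*\times\NNN$ an \emph{$r$-certificate} for a finite or
infinite word $z$ if, for every integer $k$ with $1\le k\le|z|$, the
run of $g$ prints $z_{1:k}$ within $ak^r$ steps. A pair that is not a
certificate is refuted by a finite computation on a finite part of $z$.
If $\alpha(\omega)<r$ then $\omega$ has an $r$-certificate, and any
$r$-certificate for $\omega$ provides a generator of exponent at
most~$r$.

\begin{lemma}\label{lem:clock}
From a rational $r>1$ one can compute a predictor $p_r$ such that
$p_r\in P(\omega)$ and $\alpha(p_r,\omega)\le r$ whenever
$\alpha(\omega)<r$. Moreover, uniformly for $\omega\in\CC^2$ and
$j\ge2$,
\[
\dot K_{2^{-j}}(\omega)\le j+O(\log j).
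\]
\end{lemma}

\begin{proof}
Go through the pairs $(g,a)$ in a fixed order, guessing $\{g\}$ until
the pair is refuted as an $r$-certificate for the data. This settles at
the first certificate, and Lemma~\ref{lem:guess} gives $p_r$. For the
second claim take $r$ to be the least multiple of $2^{-j}$ strictly
above $\alpha(\omega)$, which takes $j+O(\log j)$ bits to specify.
\end{proof}

It looks wasteful to tell the predictor the exponent. Could it not find
the fastest generator by itself? Levin search \cite{Levin73} very
nearly does so.

\begin{lemma}\label{lem:levin}
Let $f:\NNN\to\NNN$ be computable, nondecreasing and unbounded. There
is a predictor that, on every $\omega$ with $\alpha(\omega)<\infty$,
has overhead at most 0 and makes at most $f(k)+O(1)$ errors in its
first $k$ predictions. The constant depends on $\omega$.
\end{lemma}

\begin{proof}
Use the predictor from the proof of Lemma~\ref{lem:guess}, the $i$th
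guess being the first $\min\{f(i),\lfloor\log i\rfloor\}$ strings. Each
generator $q$ of $\omega$ is eventually included and at most $\log k$
programs are run on $x_{1:k}$, so $\alpha(p,\omega)\le\alpha(q)$. The
limit of $2^k$ steps is reached only finitely often. Every other error
is due to a program that never supplies an answer again, and at most
$f(k)$ programs have been used by time $k$.
\end{proof}

So a short predictor can be as fast as every generator while erring,
say, $\log\log k$ times. All that is missing is for the errors to stop.

\section{Sequences that are hard to keep up with}

To force infinitely many errors from a predictor we will simulate it
infinitely often. That slows the sequence down, and a slower sequence
entitles all predictors to more time. We resolve this circle by giving
each predictor a weight. Whenever one answers before the current
deadline, the deadline moves back by its weight, and when no more
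answers arrive we contradict one of those received. The search for a
stretch of time in which nothing halts comes from the gap theorem
\cite{Borodin}, and the summing of weights from Chaitin's $\Omega$
\cite{Chaitin75}.

\begin{definition}
A {\bf list} is a finite sequence of triples $(p,w,d)$, where the $p$
are distinct strings and $0\le d\le w$ are dyadic rationals written in
binary. We call $w$ the {\bf weight} and $d$ the {\bf grace} of $p$. A
{\bf schedule} is a program that never reads past its end and prints
finitely or infinitely many lists, each of total weight at most some
fixed $W<\infty$. A {\bf scale} is an increasing function
$F:[0,\infty)\to[1,\infty)$ with $F(0)=1$ that is integer valued and
computable on $\NNN$, and linear between consecutive integers.
\end{definition}

Except in Theorem~\ref{thm:poly}, the scale will be $F(y)=1+y$.

Given a schedule $\sigma$ and a scale $F$, define a sequence $\omega$
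as follows. All symbols are 0, except possibly $x_{k+1}$ for $k=2^i$
with $i\ge1$. This symbol is decided in \emph{round} $i$.
\begin{enumerate}
\item Let $L_i$ be the last list that $\sigma$ completes within $i$
steps, or the empty list if there is none. Set $y:=0$ and mark every
string as not accepted.
\item Pass through the triples $(p,w,d)$ of $L_i$ with $p$ not
accepted. For each, \emph{test} whether $\UU(p,x_{1:k})$ halts with a
single bit within $2^{\lceil iF(y+d)\rceil}$ steps. At the first
success, \emph{accept} $p$, add $w$ to $y$ and begin a new pass. Stop
after a pass with no success, and let $y_i$ be the final value of $y$.
\item If nothing was accepted, set $x_{k+1}:=0$. Otherwise
\emph{choose} the first accepted $p$ of least \emph{score}, this being
$|p|$ plus the number of earlier rounds in which $p$ was chosen. Set
$x_{k+1}:=1-p(x_{1:k})$.
\end{enumerate}
Every round terminates. Put $y^*:=\limsup_i y_i\le W$.

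We also need a shortcut. For dyadic $b\ge0$ and $m\in\NNN$, the program
$g(b,m)$ follows the same rules, except that in rounds $i\ge m$ it
skips every test for which $y+w>b$.

\begin{lemma}\label{lem:shortcut}
Suppose that $y_i\le b$ for all $i\ge m$. Then $g(b,m)$ generates
$\omega$. If $z\ge0$ and all its tests in all large rounds satisfy
$y+d\le z$, then $\alpha(g(b,m))\le F(z)$. In particular
$\alpha(g(b,m))\le F(b)$.
\end{lemma}

\begin{proof}
In the full construction, a test with $y+w>b$ in a round $i\ge m$ must
fail, as success would give $y_i>b$. By induction, skipping these tests
changes no acceptance and no symbol.

The list $L_i$ is written with at most $i$ symbols, so round $i$ has at
most $(i+1)^2$ tests. Always $y+d\le W$, so $F$ is needed at only
finitely many integers, and the arithmetic and scores take time
polynomial in $i$. In a large round each test, including the
preparation of its input, takes at most $2^{i(F(z)+o(1))}$ steps. The
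same bound therefore holds for the whole round. Summing over the rounds
$i\le\log k$, the first $k$ symbols take at most $k^{F(z)+o(1)}$ steps.
For the last claim, a test performed in a round $i\ge m$ has
$y+d\le y+w\le b$.
\end{proof}

\begin{lemma}\label{lem:main}
The sequence $\omega$ has the following properties.
\begin{itemize}
\item[(a)] $K(\omega)\le|\sigma|+O(1)$, with a constant depending only
on $F$.
\item[(b)] $\alpha(\omega)\le F(y^*)$.
\item[(c)] If $p\in P(\omega)$ occurs in $L_i$ with grace at least $d$
for all large $i$, then $\alpha(p,\omega)\ge F(y^*+d)$.
\item[(d)] If each string occurs in $L_i$ for all large $i$, then
$\alpha(\omega)=F(y^*)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The construction is a fixed algorithm that simulates $\sigma$. It
does not need to know $W$.

(b) For each dyadic $b>y^*$, Lemma~\ref{lem:shortcut} applies with some
$m$, giving $\alpha(\omega)\le F(b)$. Let $b$ decrease to $y^*$.

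(c) Suppose that $\alpha(p,\omega)<\beta<F(y^*+d)$. Then
$t_p(x_{1:k})\le k^\beta$ for all large $k$. By continuity,
$F(y_i+d)\ge\beta$ for infinitely many $i$. In every large round of
this kind $p$ is accepted, since otherwise its test in the final pass
would succeed. So $p$ is accepted infinitely often.

Each time $p$ is chosen it errs, so it is chosen only finitely often,
say $a$ times. In every round in which $p$ is accepted, the chosen
string therefore has score at most $|p|+a$. Only finitely many strings
ever have such a score, and a string's score rises each time it is
chosen. Hence there are only finitely many such rounds, a
contradiction.

(d) Let $q$ generate $\omega$ with $\alpha(q)<\infty$.
Lemma~\ref{lem:guess}, with the constant guess $\{q\}$, gives
$p\in P(\omega)$ with $\alpha(p,\omega)\le\alpha(q)$. By (c) with $d=0$
we get $\alpha(q)\ge F(y^*)$. Now use (b).
\end{proof}

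The schedule can give a weight to every program at once. One sequence
then shows that Lemma~\ref{lem:clock} is optimal at every precision.

\begin{theorem}\label{thm:single}
There is a sequence $\omega^*\in\CC^2$ such that
\[
\forall p\in P(\omega^*):\quad
\alpha(p,\omega^*)\ge\alpha(\omega^*)+2^{-K'(p)}.
\]
Consequently $\dot K_{2^{-j}}(\omega^*)=j\pm O(\log j)$.
\end{theorem}

\begin{proof}
Let $H_t$ be the part of the halting set enumerated in $t$ steps. To
form the $t$th list, run $V$ with oracle $H_t$ for $t$ steps on all
inputs of length at most $t$. Give each output $p$ weight and grace
$2^{-|v|}$, where $v$ is the shortest description found for it. With
any oracle the domain of $V$ is prefix free, so we may take $W=1$.

A true shortest description of $p$ makes finitely many oracle queries,
and $H_t$ answers these correctly for large $t$. Thus $p$ has grace at
least $2^{-K'(p)}$ in all late lists. Lemma~\ref{lem:main}(b) and (c)
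give $\alpha(\omega^*)\le2$ and the displayed inequality.

Overhead at most $2^{-j}$ now requires $K'(p)\ge j$, and hence
$|p|\ge j-O(\log j)$. The upper bound is Lemma~\ref{lem:clock}.
\end{proof}

That a function may have no fastest program is Blum's speed-up theorem
\cite{Blum}. The families of resource bounds that can occur were
characterised by Levin \cite{Levin96} and by Schnorr and Stumpf
\cite{SS}, and the size of the faster programs was studied by Helm and
Young \cite{HY}. In the classical construction each program is
contradicted at most once, and the faster programs store a finite table
of exceptions. The size of such a table says nothing about a predictor,
which may err finitely often for free. Theorem~\ref{thm:single} bounds
the information that is still needed when tables cost nothing, and the
bound is attained.

Any sequence with the property in Theorem~\ref{thm:single} must have a
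remarkable exponent. By the relativised Levin--Schnorr theorem
\cite{DH}, a real is Martin-L\"of random relative to the halting
problem if and only if the string $a_{1:j}$ of its first $j$ binary
places satisfies $K'(a_{1:j})\ge j-O(1)$.

\begin{theorem}
The number $\alpha(\omega^*)$ is Martin-L\"of random relative to the
halting problem. In particular it lies strictly between 1 and 2.
\end{theorem}

\begin{proof}
From $a_{1:j}$ and the integer part we can compute the least multiple
$r$ of $2^{-j}$ strictly above $\alpha(\omega^*)$, and then $p_r$. This
predictor learns $\omega^*$ with overhead at most $2^{-j}$, so
$j\le K'(p_r)\le K'(a_{1:j})+O(1)$.
\end{proof}

\section{Complexity of fast prediction}

The whole trade-off for a sequence is recorded by the least overhead
available with $s$ bits,
\[
\Delta_\omega(s):=\min\{\alpha(p,\omega)-\alpha(\omega):
p\in P(\omega),\ |p|\le s\}.
\]
This function is nonincreasing, and for $\omega\in\CC^2$
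Lemma~\ref{lem:clock} gives $\Delta_\omega(s)\le2^{-s+O(\log s)}$ for
large $s$. On $\omega^*$ each further bit halves the overhead, up to
the logarithmic term. Can there also be long plateaus, where extra bits
buy nothing, or sudden drops? In fact every computable nonnegative
shape consistent with these two restrictions occurs.

\begin{theorem}\label{thm:shape}
Let $\delta$ be a computable nonincreasing function from $\NNN$ to the
dyadic rationals with $0\le\delta(s)\le2^{-s}$. There is
$\omega\in\CC^2$ such that, for all large $s$,
\[
\delta(s+O(\log s))\le\Delta_\omega(s)\le\delta(s-O(\log s)).
\]
\end{theorem}

\begin{proof}
Put
\[
s^+:=s+2\lceil\log(s+2)\rceil,\qquad w_s:=2^{-s^+},\qquad
d_s:=\delta(s^++1).
\]
Both $w_s$ and $d_s$ are nonincreasing, $d_s\le w_s/2$, and
$\sum_s2^sw_s\le\sum_s(s+2)^{-2}<1$. Let the $t$th list contain
$(p,w_{|p|},d_{|p|})$ for every $p$ of length at most $t$. By
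Lemma~\ref{lem:main}(d), $\alpha(\omega)=1+y^*\le2$. By
Lemma~\ref{lem:main}(c), $\Delta_\omega(s)\ge d_s$, which is the lower
bound.

For the upper bound fix $s$, and let $b$ be the least multiple of
$w_s/2$ strictly above $y^*$. It takes $s+O(\log s)$ bits to specify.
Our guesser carries out the full construction. After each round it
guesses $\{g(b,m)\}$, where $m$ is one more than the last round so far
with $y_i>b$, or 0 if there has been none. As $b>y^*$, it settles on a
value of $m$ for which Lemma~\ref{lem:shortcut} applies.

Consider a test of $p$ performed by this $g(b,m)$ in a round $i\ge m$.
If $|p|\le s$, then $y+w_{|p|}\le b$ implies
\[
y+d_{|p|}\le b-w_{|p|}/2\le b-w_s/2\le y^*.
\]
If $|p|>s$, then $y+d_{|p|}\le y_i+d_s$. For each $\eta>0$, all tests
in large rounds thus have $y+d\le y^*+d_s+\eta$. By
Lemma~\ref{lem:shortcut},
\[
\alpha(g(b,m))\le1+y^*+d_s\le\alpha(\omega)+\delta(s).
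\]
Lemma~\ref{lem:guess} gives $\Delta_\omega(s+O(\log s))\le\delta(s)$,
and the upper bound follows by monotonicity.
\end{proof}

\section{Fast prediction of simple sequences}

We now ask one predictor to serve all simple sequences, each at its own
speed. There may be nearly $2^n$ sequences in $\CC^2_n$, each with its
own exponent. Fortunately the exponents need not be listed. As in
\cite[Lemma 4.2]{Legg}, a single count is enough.

\begin{lemma}\label{lem:count}
For integers $n,j,c\ge2$,
\[
\dot K_{2^{-j}}(\CC^c_n)\le n+j+O(\log n+\log j+\log c).
\]
\end{lemma}

\begin{proof}
For $q\in\BBB^n$ let $z_q$ be the finite or infinite output of the run
of $q$. By padding, every member of $\CC_n$ is some $z_q$. Let $R$ be
the set of multiples of $2^{-j}$ in $(1,c+1]$. Call
$(q,r)\in\BBB^n\times R$ \emph{good} if $z_q$ has an $r$-certificate,
and let $h\le c2^{n+j}$ be the number of good pairs. The guesser's
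parameters are $n,j,c$ and $h$, which fit in the stated length.

Fix an ordering of the candidates $(g,a)$, and enumerate all
refutations of candidates for all pairs $(q,r)$. At stage $t$, find the
least $N$ such that at least $h$ pairs have, among the first $N$
candidates, one not refuted in $t$ steps. Guess the set of strings $g$
occurring in these $N$ candidates.

Let $N^*$ be least such that every good pair has a certificate among
the first $N^*$ candidates. At every stage the search ends with
$N\le N^*$. Only finitely many refutations concern the first $N^*$
candidates, and once they have all appeared we have $N=N^*$. So the
guesser settles.

For $\omega=z_q\in\CC^c_n$, let $r$ be the least member of $R$ strictly
above $\alpha(\omega)$. Then $(q,r)$ is good, so the final guess
contains a generator of $\omega$ with exponent at most
$r\le\alpha(\omega)+2^{-j}$. Apply Lemma~\ref{lem:guess}.
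\end{proof}

Neither term can be saved. The costs of generality and of speed add.

\begin{theorem}\label{thm:class}
There is $n_0$ such that, uniformly for $n\ge n_0$ and $j\ge3$,
\[
\dot K_{2^{-j}}(\CC^2_n)=n+j\pm O(\log n+\log j).
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:count}. Take the weights $w_s$ from
the proof of Theorem~\ref{thm:shape}. For a string $u$, let $\omega_u$
come from the schedule whose $t$th list contains $(uv,w_{|v|},w_{|v|})$
for all $v$ of length at most $t$. By Lemma~\ref{lem:main}(a) and (b),
there is $n'=n-O(\log n)$ such that $\omega_u\in\CC^2_n$ whenever
$|u|\le n'$.

Suppose that $p$ learns all of $\CC^2_n$ with overhead at most
$2^{-j}$. Write $p=uv$ with $|u|=\min\{|p|,n'\}$. By
Lemma~\ref{lem:main}(b) and (c), its overhead on $\omega_u$ is at least
$w_{|v|}$, so $w_{|v|}\le2^{-j}$. As $w_0=1/4>2^{-j}$, the string $v$
is not empty, and hence $|u|=n'$. The same inequality gives
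$|v|\ge j-O(\log j)$.
\end{proof}

Already with $j=3$, Legg's linear lower bound returns, up to a
logarithmic term, for sequences of exponent at most 2. If all
polynomials are allowed, the length needed is far greater than
predicting the whole of $\CC_n$ ever required. This remains so under a
very generous reading of ``nearly as fast''.

\begin{theorem}\label{thm:poly}
For each fixed $\eps>0$,
\[
B(n-O(1))\le\dot K_\eps(\CC^{\rm poly}_n)\le B(n+O(1)).
\]
Moreover, for every computable $f:\NNN\to\NNN$ there is a constant $c$
with the following property. For all large $n$ there are
$\omega\in\CC_n$ and an integer $a\ge\alpha(\omega)$ such that every
$p\in P(\omega)$ with $|p|\le B(n-c)$ has $\alpha(p,\omega)>f(a)$.
\end{theorem}

\begin{proof}
We begin with the second claim. Use the scale with $F(0):=1$ and
$F(y+1):=F(y)+f(F(y))+1$ for $y\in\NNN$. Let $q$, with $|q|\le n-c$, be
the input read in a computation that prints exactly $N:=B(n-c)$
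symbols. The schedule simulates $q$. When $q$ prints its $\ell$th
symbol, the schedule lists all strings of length at most $\ell$, each
with weight and grace 1. We may take $W=2^{N+1}$.

The schedule has length $|q|+O(1)$, so $K(\omega)\le n$ if $c$ is large
enough. The $y_i$ are bounded integers, so $y^*$ and $a:=F(y^*)$ are
integers. By Lemma~\ref{lem:main}, $\alpha(\omega)\le a$, while each
$p\in P(\omega)$ with $|p|\le N$ has
$\alpha(p,\omega)\ge F(y^*+1)>f(a)$. Taking $f(a):=a+\lceil\eps\rceil$
gives the lower bound in the first claim.

For the upper bound let $\omega\in\CC^{\rm poly}_n$. Given a shortest
generator of $\omega$, go through all triples $(g,a,r)$ with $r$ a
positive integer. For each, output $r$ and wait until $(g,a)$ is
refuted as an $r$-certificate for $\omega$. This process outputs
finitely many numbers, and the last is at least $\alpha(\omega)$. By
Lemma~\ref{lem:B}(b), $\CC^{\rm poly}_n=\CC^e_n$ for some
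$e=B(n+O(1))$. Lemma~\ref{lem:count}, with a fixed $j$ such that
$2^{-j}\le\eps$, gives a predictor of length $O(n+e)$. By
Lemma~\ref{lem:B}(c) this is at most $B(n+O(1))$.
\end{proof}

\section{The limits of verification}

The sequence $\omega^*$ has an explicit generator, and it has short
predictors with small overhead. What can be proved about them? Let
$\FF$ be a computably axiomatised extension of Peano arithmetic whose
theorems are true. In formal statements $\omega^*$ is named by the
construction in Theorem~\ref{thm:single}. We assume, as holds for
standard machines, that Peano arithmetic proves the correctness of the
simulations carried out by $\UU$.

The first limit is the analogue of \cite[Theorem 7.1]{Legg}, and like
that result it uses Chaitin's argument \cite{Chaitin74}.

\begin{lemma}
For all large $j$, there is no $p$ for which $\FF$ proves ``$p$ learns
$\omega^*$ with overhead at most $2^{-j}$''.
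\end{lemma}

\begin{proof}
If such a proof exists, a search finds one from $j$, and the predictor
it names has $K'(p)=O(\log j)$. The statement proved is true, so
$K'(p)\ge j$ by Theorem~\ref{thm:single}. This bounds $j$.
\end{proof}

We might settle for a proof that the predictor learns the sequence, and
be content for its speed to be an unproved fact. Such predictors exist
at every precision. However, their length is no longer about $j$.

\begin{theorem}\label{thm:proof}
Let $\Lambda(j)$ be the least length of a predictor $p$ that has
overhead at most $2^{-j}$ on $\omega^*$ and for which $\FF$ proves
``$p\in P(\omega^*)$''. Then
\[
B(j-O(1))\le\Lambda(j)\le B(j+O(\log j)).
\]
\end{theorem}

\begin{proof}
Let $Q$ be the set of strings $p$ of length at most $B(n)$ for which
$\FF$ proves ``$p\in P(\omega^*)$'', and suppose that it is not empty.
Let $\hat p$ contain the list $Q$, run its members in parallel and
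return the first answer. The members are finitely many predictors that
all learn $\omega^*$. Hence $\hat p\in P(\omega^*)$, and
$\alpha(\hat p,\omega^*)\le\alpha(p,\omega^*)$ for every $p\in Q$.

With a halting oracle we can compute $Q$, and so $\hat p$, from $B(n)$.
Thus $K'(\hat p)\le n+O(1)$ by Lemma~\ref{lem:B}(a). By
Theorem~\ref{thm:single}, every member of $Q$ has overhead at least
$2^{-n-O(1)}$. This exceeds $2^{-j}$ for a suitable $n=j-O(1)$, which
proves the lower bound.

For the upper bound, Lemma~\ref{lem:main}(d) gives
$\alpha(\omega^*)=1+y^*$. Let $b$ be the least multiple of $2^{-j}$
strictly above $y^*$, and let $m$ be least such that $y_i\le b$ for all
rounds $i\ge m$. From $b$ we can enumerate the finite set
$\{i+1:y_i>b\}$, so $m\le B(j+O(\log j))$ by Lemma~\ref{lem:B}(b).

Build $b$ and $m$ into the following predictor $p$. On an input of
length $k$, carry out the full construction for $k$ steps. If this
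reveals a round $i\ge m$ with $y_i>b$, compute symbol $k+1$ of
$\omega^*$ by the full construction and return it. Otherwise return
symbol $k+1$ of the output of $g(b,m)$.

Peano arithmetic proves that $p$ is total, as each round of either
construction consists of boundedly many clocked tests. It also proves
that $p$ learns $\omega^*$, by cases. If some $i\ge m$ has $y_i>b$,
then $p$ uses the full construction for all large $k$. If none has,
then $g(b,m)$ generates $\omega^*$ by the induction in
Lemma~\ref{lem:shortcut}.

In truth the second case holds. So
$\alpha(p,\omega^*)\le1+b\le\alpha(\omega^*)+2^{-j}$ by
Lemma~\ref{lem:shortcut}. Finally $|p|=O(j+m)$, which is at most
$B(j+O(\log j))$ by Lemma~\ref{lem:B}(c).
\end{proof}

Hutter \cite{Hutter} showed that among provably equivalent programs
with provable time bounds, one program is essentially both the shortest
and the fastest. Theorem~\ref{thm:proof} shows how far apart these two
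aims can be when correctness must be proved but speed is judged by the
actual running time.

\section{Discussion}

Restricting attention to easily computed sequences makes elegant
prediction possible, provided that the predictor may be slower than its
data. We have measured how much slower. Within exponent 2, overhead
$\eps$ costs up to about $\log(1/\eps)$ bits on one sequence and about
$n+\log(1/\eps)$ bits on all sequences of complexity at most $n$. Legg
attributes the length of a predictor for a hard sequence to information
that observation cannot supply. For $\omega^*$ we can name information
that suffices and is of the necessary size: the leading digits of the
sequence's own time exponent.

Two qualifications should be kept in mind. The exponents in
Theorem~\ref{thm:poly} are themselves enormous, as
Lemma~\ref{lem:count} shows they must be. All our other lower bounds,
including the busy beaver bound of Theorem~\ref{thm:proof}, use
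sequences of exponent at most 2. Also, the errors that we force are
sparse, and by Lemma~\ref{lem:levin} this too is unavoidable.

The resulting picture has three requirements: that a predictor be
short, that it be nearly as fast as its data, and that it eventually
stop making errors. On $\CC^2_n$ any two can be met, by
Lemmas~\ref{lem:clock}, \ref{lem:levin} and~\ref{lem:count}.
Theorem~\ref{thm:class} shows that all three cannot, and by how many
bits they fail.

\end{document}
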